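# Linear Representations Suffice to Distill Circuits of Depth Two, but Not of Depth Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a neural network computes a small Boolean circuit, and the gates of that circuit are linear functions of its $m$-dimensional hidden state. Can a comparably small circuit be extracted efficiently? Boix-Adserà (2024) gave an algorithm for decision trees and left more expressive classes open. We settle the question for AND/OR circuits.

At depth two the answer is yes. Under every input distribution, a network computing an $s$-term DNF can be distilled in polynomial time into a DNF with $\lceil s\ln(4/\epsilon)\rceil$ terms and error $\epsilon$. The terms may have any width and the probes any norm. A probe needs to be accurate only to within $1/(7m^2)$, and only within Hamming distance $\log_2(2m)$ of a data point.

At depth three the answer is no, assuming local pseudorandom generators. Even with exact probes for all gates, no polynomial-time algorithm can return a circuit of any depth and of size $\mathrm{poly}(s,d)\,m^{1-\Omega(1)}$, where $d$ is the input length.

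## 1 Introduction

We determine at which depths a network's linear representations are enough to turn it into a small explicit circuit. Two layers of AND/OR gates can be extracted with a logarithmic loss in size. With three layers, no efficient method compresses much below the width of the network.

Distillation replaces a trained model by a simpler one [BCN06, HVD15]. When the aim is interpretability, the replacement is often a short list of rules, that is, a DNF formula [ADT95]. Input–output behavior is not enough to find such a list. Learning DNF formulas by DNF formulas is NP-hard [PV88, ABF+08], and it stays NP-hard with membership queries [Fel09].

A distiller also sees the hidden state. Under the *linear representation hypothesis*, the intermediate quantities of a network's computation are linear functions of that state. Boix-Adserà [Boi24] used this hypothesis to distill a network into a decision tree of size $s$. His algorithm needs a probe for every root-to-node conjunction. Each probe must have bounded norm and be exact on the whole cube. Under a general distribution, the running time is exponential in the depth of the tree. He suggested that the hypothesis might also suffice for simple classes more expressive than trees, and left this open. The next classes are DNF formulas and then deeper circuits:

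> For which depths can a circuit with linearly represented gates be distilled, in polynomial time, into a circuit of comparable size?

A DNF has no prefixes to guide the search. A term with $\Theta(d)$ literals may be represented while none of its sub-conjunctions is. Such a term is also invisible on uniformly random inputs. We nevertheless obtain an algorithm at depth two, and we show that it cannot be extended by one more layer.

**Theorem 1.1 (Upper bound, informal version of Theorem 4.2).** *If a network computes an $s$-term DNF whose terms are linearly represented near the data, then a DNF with $\lceil s\ln(4/\epsilon)\rceil$ terms and error $\epsilon$ can be found in polynomial time, under any distribution.*

**Theorem 1.2 (Lower bound, informal version of Theorem 4.5).** *Assume that local pseudorandom generators with polynomial stretch exist. Networks of width $m$ that exactly represent every gate of a depth-three circuit of size $s$ cannot be efficiently distilled into circuits of size $\mathrm{poly}(s,d)\,m^{1-\Omega(1)}$.*

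**Contributions.**

- **Upper bound.** We list, in polynomial time, every linearly represented conjunction that fires on a given input. This distills DNF formulas, weighted rule ensembles and unions of boxes. The probe may change from one data point to another, so the result also covers features stored in superposition.
- **Lower bound.** We prove hardness at depth three under the strongest form of the hypothesis. The algorithm sees the network's weights and may output an arbitrary circuit.
- **Tightness.** The factor $\ln(1/\epsilon)$ is optimal. For recovery at exactly the original size, a radius of order $\log m$ and a probe error of $m^{-\Omega(1)}$ are both necessary under the Exponential Time Hypothesis.

## 2 Related Work

**Distillation from Linear Representations.** The model and the question come from [Boi24]. For a tree of depth $r$ and a general distribution, the algorithm there takes time polynomial in $2^r$ and in the probe norms. Le and Weber [LW26] extend it to local-iteration algorithms whose update rule is a decision tree. A tree with $s$ leaves is an $s$-term DNF, so our theorem applies to trees of every depth when only the accepting leaves are represented. Its output in that case is a DNF.

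**Learning with Intermediate Supervision.** Hard functions become learnable when intermediate values are supplied as separate labels [WLS23, KS25, Dan26]. In our setting no intermediate value is labelled. The terms occupy unknown directions of a vector whose other contents are arbitrary.

**Queries and Borrowed Techniques.** Queries close to a random example were introduced in [AFK13]. Growing a candidate list one coordinate at a time and pruning it goes back to [GL89, KM93]. Isolating a member of a set family by logarithmically many coordinates is a standard halving argument [KLRS96], used for population recovery in [WY16]. Our addition is a rank obstruction that prunes the list without ever certifying that a candidate is represented. The depth-three lower bound combines the tree construction of [GGM86], the DNF encoding of local generators from [DV21], and the truth-table argument of [RR97, KC00].

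## 3 Preliminaries and Problem Setup

**Notation.** Let $[d]=\{1,\dots,d\}$, and let $\log$ have base two. For $a\in\{0,1\}^d$ and $F\subseteq[d]$, let $a^F$ be $a$ with the bits in $F$ flipped. A conjunction $T$ *fires* at $a$ if $T(a)=1$. Every conjunction that fires at $a$ has the form $T_{a,S}(x)=\mathbf 1[x_i=a_i\text{ for all }i\in S]$, and

$$T_{a,S}(a^F)=\mathbf 1[S\cap F=\emptyset].\tag{1}$$

The size of a circuit is its number of wires. Throughout,

$$t_m:=\lfloor\log(2m)\rfloor,\qquad \eta_m:=\frac1{7m^2}.$$

**The Teacher.** A teacher consists of an output $f:\{0,1\}^d\to\{0,1\}$ and a hidden state $\phi:\{0,1\}^d\to\mathbb Q^m$ whose entries have at most $b$ bits. The distiller may evaluate both, and it draws samples from an unknown distribution $\mathcal D$. The error of $h$ is $\Pr_{x\sim\mathcal D}[h(x)\ne f(x)]$.

**Definition 3.1 (Local Representation).** A function $g$ is *$(t,\eta)$-represented at $a$* if some $w\in\mathbb R^m$ satisfies $|\langle w,\phi(x)\rangle-g(x)|\le\eta$ for all $x$ within Hamming distance $t$ of $a$. We call $w$ a *probe*.

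**Problem Setup.**

**Definition 3.2 (DNF Distillation).** The triple $(f,\phi,\mathcal D)$ is an *$(s,t,\eta,\beta)$-instance* if there is a DNF $g$ with at most $s$ terms for which $a\sim\mathcal D$ is regular with probability at least $1-\beta$. Here $a$ is *regular* if both of the following hold:

- $f(a)=g(a)$.
- If $g(a)=1$, then some term of $g$ that fires at $a$ is $(t,\eta)$-represented at $a$.

Given $s\ge1$ and $\epsilon,\delta\in(0,1)$, the goal is to output a small DNF that has error at most $\epsilon$ with probability at least $1-\delta$.

**Remark 3.3 (Local vs. Global Probes).** Exact global probes, as in [Boi24], are the case $t=d$ and $\eta=\beta=0$. Definition 3.2 imposes no norm bound and allows a different probe at each $a$. CNF formulas reduce to DNF formulas by negating $f$ and appending a constant coordinate to $\phi$.

## 4 Main Theory

Section 4.1 treats depth two. Section 4.2 treats depth three and the necessity of our parameters. Full proofs are in the appendix.

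### 4.1 Upper Bound: Depth Two Is Distillable

The main step finds all the rules that a hidden state could be using at one input.

**Theorem 4.1 (Listing).** *There is a deterministic algorithm that, given $a\in\{0,1\}^d$, returns fewer than $2m$ conjunctions. They include every conjunction that fires at $a$ and is $(t_m,\eta_m)$-represented at $a$. The algorithm runs in time $\mathrm{poly}(d,m,b)$. It evaluates $\phi$ at most $8dm^3$ times, always within distance $t_m$ of $a$.*

**Theorem 4.2 (Upper Bound).** *Let $k=\lceil s\ln(4/\epsilon)\rceil$ and $n=\lceil48k(d+\ln(2/\delta))/\epsilon\rceil$. Consider an $(s,t_m,\eta_m,\beta)$-instance with $\beta\le\epsilon/(16k)$. From $n$ samples one can find, with probability at least $1-\delta$, a DNF of error at most $\epsilon$ that has*

1. *at most $k$ terms, in time $\mathrm{poly}(n,d,m,b)$;*
2. *at most $s$ terms, in time $(2mn+1)^s\,\mathrm{poly}(n,d,m,b)$.*

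*Proof Sketch.* The argument has three steps.

**Step 1: Refuting One of Any $2m$ Candidates.** Take $2m$ distinct conjunctions that fire at $a$. Short alternating sums of their values near $a$ form a triangular $0/1$ matrix with determinant one. If all the candidates had accurate probes, this matrix would be close to rank $m$, and its determinant would be less than one. Linear programming finds a candidate with no probe.

**Step 2: Creating Prefixes.** Suppose we flip only the first $j$ coordinates of $a$. On these inputs, a term agrees with its restriction to those coordinates. The restricted term therefore inherits the probe of the full term, and Step 1 never refutes it. We extend the list one coordinate at a time and prune it below $2m$ after each extension.

**Step 3: Covering the Sample.** We pool the lists of all positive examples. At most $s$ members of the pool cover the regular positive examples, and greedy covering loses a logarithmic factor.

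Appendix D gives the details. ∎

**Discussion.** Since probes are local, $m$ can be far smaller than the number of terms.

**Corollary 4.3 (Superposition).** *Let $\phi(x)=\sum_{j=1}^p u_j(x)v_j$ with $v_j\in\mathbb R^m$. Suppose that $u_1,\dots,u_s$ are the terms of a DNF computing $f$, and let the other $u_j$ be arbitrary real functions. Call $j$ live at $a$ if $u_j$ is nonzero somewhere within distance $t_m$ of $a$. If the live directions $v_j$ are linearly independent at every $a$ in the support of $\mathcal D$, then the conclusions of Theorem 4.2 hold.*

*Proof.* A term $u_j$ that fires at $a$ is live there. Choose $w$ with $\langle w,v_j\rangle=1$ that is orthogonal to the other live directions. This probe is exact within distance $t_m$ of $a$. ∎

For directions in general position, the condition says that at most $m$ features are live at each data point. The total number $p$ is unrestricted, and the algorithm never learns the dictionary.

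### 4.2 Lower Bound: Depth Three Is Hard

We use a standard assumption; see [Gol00, JLS21].

**Assumption 4.4 (Local Generator).** There are constants $k_0$ and $\tau\in(0,1]$ and maps $G:\{0,1\}^n\to\{0,1\}^{\lceil n^{1+\tau}\rceil}$ in which each output bit depends on at most $k_0$ input bits. Polynomial-size circuits have negligible advantage in distinguishing $G(z)$, for uniform $z$, from a uniform string.

**Theorem 4.5 (Hardness at Depth Three).** *Suppose Assumption 4.4 holds, and fix $c\ge1$ and $\gamma\in(0,1)$. No randomized polynomial-time algorithm solves the following task with probability $2/3$.*

- ***Input:*** *a number $s$, samples from $\mathcal D$, and the weights of a threshold network with one hidden layer $\phi:\{0,1\}^d\to\{0,1\}^m$ and output $f$.*
- ***Promise:*** *on all of $\{0,1\}^d$, $f$ equals an OR–AND–OR circuit of size at most $s$, and each gate of this circuit equals a linear function of $\phi$.*
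- ***Output:*** *a fan-in-two circuit of any depth, with size at most $(s+d)^cm^{1-\gamma}$ and error at most $1/3$.*

*Proof.* See Appendix E.1. ∎

**Discussion.** The third layer lets each AND gate check that the input lies in a fixed set of polynomial size. Every gate that makes this check is a linear function of the point indicators of that set. The hypothesis can then hold while the hidden state carries no information about the circuit. Theorem 4.1 shows that plain conjunctions cannot hide in this way.

The next theorem concerns the parameters at depth two. ETH denotes the randomized Exponential Time Hypothesis.

**Theorem 4.6 (Tightness at Depth Two).** *Consider algorithms that run in time $\mathrm{poly}(d,m,s,b,1/\epsilon)$ and succeed with probability $2/3$.*

1. ***Size.*** *Fix $c>0$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, none achieves $(1-c)s\ln(1/\epsilon)$ terms for all small $\epsilon$, even on $(s,d,0,0)$-instances.*
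2. ***Radius.*** *Let $t(m)=o(\log m)$. Under ETH, none returns a three-term DNF of error $\epsilon$ on all $(3,t(m),0,0)$-instances.*
3. ***Precision.*** *Let $\eta(m)=m^{-o(1)}$. Under ETH, none returns a three-term DNF of error $\epsilon$ on all $(3,d,\eta(m),0)$-instances.*

*Proof.* See Appendix E.2. ∎

By Theorem 4.2(2), the task in parts 2 and 3 takes polynomial time at radius $t_m$ and precision $\eta_m$.

### 4.3 Practical Implications

**Probing without Candidate Concepts.** A probe is usually trained for a concept chosen in advance. For conjunctions, Theorem 4.1 replaces this choice with a complete search over all $2^d$ rules that fire on an input.

**Perturbations Carry the Information.** Linear decodability on the data alone is the case $t=0$, where exact-size extraction is hard. Stability under about $\log m$ bit flips makes it tractable.

**Decodable Gates Need Not Compress.** The teacher in Theorem 4.5 is a lookup table. It passes every probing test for the gates of a small circuit, yet no small circuit can be efficiently obtained from it.

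## 5 Conclusion

Linear representations make DNF formulas efficiently distillable at nearly their original size, under every distribution and with only local, approximate probes. Under a standard cryptographic assumption, the analogous statement fails at depth three, even for exact global probes and unrestricted output circuits. It remains open to find the largest probe error, between $m^{-2}$ and $m^{-o(1)}$, that permits polynomial time.

---

# Appendix

**Roadmap.** Appendix A states limitations. Appendix B collects known facts, and Appendix C develops the elimination tools. Appendices D and E prove the upper and lower bounds. Appendix F treats probes with constant error. Appendix G treats ensembles and ordered features.

## A Limitations

The algorithm evaluates the hidden state on perturbed inputs, and the probes must be accurate there. The lists contain every represented rule, but they may contain other rules too. The output therefore need not consist of the teacher's own terms.

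The probes in Theorem 4.5 have norm up to $\sqrt m$. That theorem does not exclude an output whose size grows polynomially with the probe norm.

In Theorem 4.6, the teacher agrees with the DNF only on the support of $\mathcal D$. Parts 2 and 3 concern recovery at exactly the original size.

## B Probability Tools and Known Facts

**Lemma B.1 (Chernoff and Hoeffding Bounds).** *Let $X\sim\mathrm{Bin}(n,p)$. Then $\Pr[X\ge2\mu]\le e^{-\mu/3}$ for every $\mu\ge np$, and $\Pr[X\le np/2]\le e^{-np/8}$. If $p=1/2$, then $\Pr[X\le n/3]\le e^{-n/18}$.*

**Lemma B.2 (Finite Classes).** *Let $\mathcal H$ be a fixed finite class, and draw $n$ samples. Except with probability $|\mathcal H|e^{-\epsilon n/8}$, every $h\in\mathcal H$ with at most $\epsilon n/2$ sample mistakes has error at most $\epsilon$.*

*Proof.* Apply the lower-tail bound to each $h$ whose error exceeds $\epsilon$, and take a union bound. ∎

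**Fact B.3** [DS14]. For each $c>0$, it is NP-hard to approximate set cover on $U$ elements within a factor $(1-c)\ln U$.

**Fact B.4** [IPZ01]. Under ETH, there is $c>0$ such that 3-colorability of $d$-vertex graphs cannot be decided in randomized time $O(2^{cd})$.

**Fact B.5** [BCWZ99]. For $2^{-d}\le\eta\le1/3$, each conjunction on $\{0,1\}^d$ is within $\eta$, at every point, of a polynomial of degree $O(\sqrt{d\log(1/\eta)})$.

**Fact B.6** [Raz03, KS10]. There is $c>0$ such that the following holds for all large $r$. Every real matrix that is entrywise within $1/3$ of $(\mathbf 1[S\cap F=\emptyset])_{S,F\subseteq[r]}$ has rank at least $2^{c\sqrt r}$.

**Fact B.7** (Sauer–Shelah). A family of subsets of $[d]$ that shatters no set of size $r$ has at most $(d+1)^r$ members.

## C Elimination

### C.1 Isolation Tool from Previous Work

We include a proof of the halving argument of [KLRS96, WY16].

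**Lemma C.1 (Isolation).** *Given $N$ distinct subsets of $J\subseteq[d]$, one can find in polynomial time an ordering $S_1,\dots,S_N$ and sets $I_1,\dots,I_N\subseteq J$ such that*

- *$|I_i|\le\lfloor\log N\rfloor$ for every $i$;*
- *$S_j\cap I_i\ne S_i\cap I_i$ whenever $j>i$.*

*Proof.* To choose $S_i$, start with all the sets not yet chosen as contenders, and with $I_i=\emptyset$. While two or more contenders remain, pick a coordinate on which they disagree and add it to $I_i$. Split the contenders on that coordinate and keep the smaller part. This part is nonempty and at most half as large. After at most $\lfloor\log N\rfloor$ steps one contender is left, and we call it $S_i$. Every discarded contender differs from $S_i$ on $I_i$. ∎

### C.2 Our Rank Obstruction

Say that $g$ *fits* on a finite set $Z$ if some $w$ satisfies $|\langle w,\phi(z)\rangle-g(z)|\le\eta_m$ for all $z\in Z$. This is a linear feasibility problem. For Boolean $g$, it can be decided in time $\mathrm{poly}(m,|Z|,b)$.

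**Lemma C.2 (Rank Obstruction).** *Let $N=2m$, and let $g_1,\dots,g_N$ and $\lambda_1,\dots,\lambda_N$ be real functions on a finite set $Z$. Suppose that*

- *$\sum_z|\lambda_i(z)|\le N$ for every $i$;*
- *the matrix $P_{ij}=\sum_z\lambda_i(z)g_j(z)$ has entries in $\{0,1\}$ and is lower triangular with unit diagonal.*

*Then some $g_j$ does not fit on $Z$.*

*Proof.* Suppose that each $g_j$ fits, with probe $w_j$. Define

$$R_{ij}=\Big\langle\sum_z\lambda_i(z)\phi(z),\,w_j\Big\rangle .$$

Then $R$ has rank at most $m$, and $|P_{ij}-R_{ij}|\le N\eta_m$. Let $\sigma_1\ge\dots\ge\sigma_N$ be the singular values of $P$. By the Eckart–Young theorem,

$$\sum_{i>m}\sigma_i^2\le\|P-R\|_F^2\le N^4\eta_m^2=16m^4\eta_m^2 .$$

Since $P$ is a triangular $0/1$ matrix,

$$\sum_{i\le m}\sigma_i^2\le\|P\|_F^2\le m(2m+1)\le3m^2 .$$

Therefore

$$1=\prod_{i=1}^{N}\sigma_i^2\le(3m)^m\,(16m^3\eta_m^2)^m=(48/49)^m,$$

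where the first step uses $\det P=1$, the second applies the AM–GM inequality to each group of $m$ factors, and the third substitutes $\eta_m$. This is a contradiction. ∎

**Lemma C.3 (Local Test Set).** *Given $a$ and $2m$ distinct subsets of $J\subseteq[d]$, one can construct in polynomial time a set*

$$Z\subseteq\{a^F:F\subseteq J,\ |F|\le t_m\},\qquad|Z|\le4m^2,$$

*such that $T_{a,S}$ does not fit on $Z$ for at least one of the given sets $S$.*

*Proof.* Apply Lemma C.1 with $N=2m$. Put $A_i=I_i\cap S_i$ and $B_i=I_i\setminus S_i$. For every set $S$,

$$\begin{aligned}
\mathbf 1[S\cap I_i=A_i]
&=\mathbf 1[S\cap B_i=\emptyset]\prod_{v\in A_i}\big(1-\mathbf 1[v\notin S]\big)\\
&=\sum_{E\subseteq A_i}(-1)^{|E|}\,T_{a,S}\big(a^{B_i\cup E}\big),
\end{aligned}$$

where the second step expands the product and uses (1).

Let $Z$ consist of all the points $a^{B_i\cup E}$ with $i\in[N]$ and $E\subseteq A_i$. Let $\lambda_i$ take the value $(-1)^{|E|}$ at $a^{B_i\cup E}$ and vanish elsewhere. Each $\lambda_i$ has $2^{|A_i|}\le N$ nonzero values, so $|Z|\le N^2$.

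With $g_j=T_{a,S_j}$, the identity gives $P_{ij}=\mathbf 1[S_j\cap I_i=S_i\cap I_i]$. This equals one for $j=i$ and zero for $j>i$. Lemma C.2 now applies. ∎

## D Upper Bound

### D.1 Proof of Theorem 4.1

**The Algorithm.** Start with $\mathcal L=\{\emptyset\}$. For $j=1,\dots,d$, do the following.

1. Replace $\mathcal L$ by $\mathcal L\cup\{S\cup\{j\}:S\in\mathcal L\}$.
2. While $|\mathcal L|\ge2m$, pick $2m$ members and build $Z$ by Lemma C.3 with $J=[j]$. Delete one of these members $S$ for which $T_{a,S}$ does not fit on $Z$.

Return $\{T_{a,S}:S\in\mathcal L\}$.

**Cost.** Each stage starts and ends with fewer than $2m$ sets, so it makes fewer than $2m$ deletions. Each deletion uses at most $4m^2$ evaluations and at most $2m$ linear programs. This gives the stated bounds.

**Completeness.** Let $T_{a,S^*}$ be $(t_m,\eta_m)$-represented at $a$, with probe $w$. We show by induction that $S^*\cap[j]\in\mathcal L$ after stage $j$. This holds for $j=0$.

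By the induction hypothesis, $S^*\cap[j]$ is present after step 1 of stage $j$. Every test point of that stage has the form $a^F$ with $F\subseteq[j]$ and $|F|\le t_m$. By (1),

$$T_{a,S^*\cap[j]}(a^F)=T_{a,S^*}(a^F).$$

Hence $w$ shows that $T_{a,S^*\cap[j]}$ fits on every test set of the stage, and $S^*\cap[j]$ is not deleted. Taking $j=d$ completes the proof. ∎

### D.2 Proof of Theorem 4.2

Draw $n$ samples and label them by $f$. Put $\nu=\epsilon n/(8k)$.

**Two Good Events.** By Lemma B.1 with $\mu=\nu/2$, at most $\nu$ samples are irregular, except with probability $e^{-\epsilon n/(48k)}\le\delta/2$.

There are at most $(3^d+1)^k\le4^{dk}$ DNFs with at most $k$ terms. By Lemma B.2, each of them that makes at most $\epsilon n/2$ sample mistakes has error at most $\epsilon$, except with probability $4^{dk}e^{-\epsilon n/8}\le\delta/2$. From now on, assume that both events hold.

**The Pool.** Run Theorem 4.1 at each positive sample, and let $\mathcal P$ be the union of the lists. Then $|\mathcal P|\le2mn$. Let $\mathcal P^*$ be the set of terms of $g$ that lie in $\mathcal P$. It has at most $s$ members and two further properties:

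- Each regular positive sample is covered by a member of $\mathcal P^*$, by Definition 3.2 and Theorem 4.1.
- No member of $\mathcal P^*$ fires on a regular negative sample, because $g$ vanishes there.

**Proof of Part 1.** Remove from $\mathcal P$ every conjunction that fires on more than $\nu$ negative samples. All of $\mathcal P^*$ remains. For $k$ rounds, select a remaining conjunction that covers the most uncovered positive samples, stopping early if none covers any. Output the OR of the selected conjunctions.

Suppose $u>\nu$ positive samples are uncovered before a round. At least $u-\nu$ of them are regular, so some member of $\mathcal P^*$ covers at least $(u-\nu)/s$ of them. The round therefore multiplies $u-\nu$ by at most $1-1/s$. At the end, the number of false negatives is at most

$$\nu+ne^{-k/s}\le\epsilon n/8+\epsilon n/4.$$

The number of false positives is at most $k\nu=\epsilon n/8$. The total is at most $\epsilon n/2$, so the output has error at most $\epsilon$.

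**Proof of Part 2.** Try all subsets of $\mathcal P$ with at most $s$ members, and output the OR with the fewest sample mistakes. The OR of $\mathcal P^*$ errs only on irregular samples, so the minimum is at most $\nu\le\epsilon n/2$. Since $s\le k$, the second good event applies. ∎

## E Lower Bound

### E.1 Proof of Theorem 4.5

Fix an integer $\ell$ with $\tau\ell\gamma\ge3c+1$. In this proof $n$ is the seed length, and hidden constants may depend on $\ell$ and $k_0$.

**A Long Local Generator with a Short Description.** Let $p=2^{\lfloor\tau\log n\rfloor}$. Split the first $pn$ output bits of $G$ into $n$-bit blocks $G^1,\dots,G^p$. For $\iota=(i_1,\dots,i_\ell)\in[p]^\ell$, define

$$y_\iota(z)=\text{the first bit of }G^{i_\ell}\big(\cdots G^{i_1}(z)\cdots\big).$$

The string $y(z)$ has length $M=p^\ell=\Theta(n^{\tau\ell})$. It is pseudorandom by the hybrid argument of [GGM86]. Indeed, the evaluation tree has at most $M$ internal nodes. We replace the output of $G$ at these nodes by uniform bits, one node at a time, in breadth-first order. Each replacement changes the acceptance probability of a polynomial-size circuit by a negligible amount.

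Let $K=k_0^\ell$. Unfolding the $\ell$ levels gives positions $v_1(\iota),\dots,v_K(\iota)\in[n]$, possibly with repetitions, and a predicate $Q_\iota$ such that

$$y_\iota(z)=Q_\iota\big(z_{v_1(\iota)},\dots,z_{v_K(\iota)}\big).$$

These positions and the truth table of $Q_\iota$ are obtained from $\iota$ by $O(1)$ lookups in the description of $G$. That description has at most $n^2$ rows of $O(\log n)$ bits. Hence a fan-in-two circuit $\Gamma$ of size $O(n^3)$, independent of $z$, maps the $\ell\log p$ bits of $\iota$ to the bits

$$x_{j,v}=\mathbf 1[v_j(\iota)=v]\quad(j\in[K],\ v\in[n]),\qquad x_\omega=Q_\iota(\omega)\quad(\omega\in\{0,1\}^K).$$

**The Inputs.** Let $x(\iota)\in\{0,1\}^d$ list the values of all inputs and gates of $\Gamma$ on $\iota$, so that $d=O(n^3)$. Write the usual consistency clauses for each gate. This gives a 3-CNF $\psi$ with $O(d)$ clauses whose satisfying assignments are exactly the $M$ distinct strings $x(\iota)$. Let $\mathcal D$ be uniform on these strings.

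**The Teacher.** Let $\phi(x)$ list the constant $1$, the bits of $x$, the values of the clauses of $\psi$, and the $M$ indicators $\mathbf 1[x=x(\iota)]$. Each coordinate is a threshold function of $x$. Since $\tau\ell\ge4$, we have $m=M+O(d)=O(M)$. For any $y\in\{0,1\}^M$, define

$$f^y(x)=\sum_\iota y_\iota\,\mathbf 1[x=x(\iota)].$$

The weights of this network can be written down from $y$ and $G$ in polynomial time.

**The Promise Holds When $y=y(z)$.** For $\omega\in\{0,1\}^K$, let

$$H_\omega(x)=\psi(x)\wedge x_\omega\wedge\bigwedge_{j\in[K]}\ \bigwedge_{v:\,z_v\ne\omega_j}\neg x_{j,v}.$$

This is a single AND gate over clauses and literals. Thus $\bigvee_\omega H_\omega$ is an OR–AND–OR circuit whose size is at most some $s=O(n^3)$ that does not depend on $z$.

At $x(\iota)$, the gate $H_\omega$ fires exactly when $\omega=(z_{v_j(\iota)})_{j\in[K]}$ and $Q_\iota(\omega)=1$. The circuit therefore outputs $y_\iota(z)$ there. On all other inputs $\psi$ is false, and the circuit outputs zero. Hence it equals $f^{y(z)}$ everywhere.

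The clauses are coordinates of $\phi$. The gates $H_\omega$ and the output vanish outside $\{x(\iota)\}$, so they are linear combinations of the point indicators. Every gate is thus an exact linear function of $\phi$.

**The Distinguisher.** Suppose that a distillation algorithm exists. Its size bound is

$$L=(s+d)^cm^{1-\gamma}=O(n^{3c}M^{1-\gamma})=O(M/n),$$

where the last step uses the choice of $\ell$. Given $y$, run the algorithm on $(f^y,\phi,\mathcal D)$ for its allotted time. Accept if it returns a circuit of size at most $L$ that agrees with $y$ on at least $2M/3$ of the points $x(\iota)$.

If $y=y(z)$, we accept with probability at least $2/3$. Now let $y$ be uniform. There are $\exp(O(L\log(L+d)))=\exp(o(M))$ circuits of size at most $L$. By Lemma B.1, each of them achieves the required agreement with probability at most $e^{-M/18}$. We therefore accept with probability $o(1)$. This contradicts the pseudorandomness of $y(z)$. ∎

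### E.2 Proof of Theorem 4.6

**Proof of Part 1.** Take a set cover instance with $U$ elements and $d$ sets, in which every element lies in some set. Encode an element by the indicator vector of the sets containing it. Let $\mathcal D$ put mass $1/2$ on the zero vector and mass $1/(2U)$ on each element. Let $f(x)=\bigvee_ix_i$ and $\phi(x)=x$.

A cover $C$ gives the DNF $\bigvee_{i\in C}x_i$. It agrees with $f$ on the support of $\mathcal D$, and its terms are coordinates of $\phi$.

Conversely, take $\epsilon=1/(3U)$. A DNF of error at most $\epsilon$ is correct on the whole support. Each of its terms rejects the zero vector, and so contains a positive literal. Choosing one such literal from each term gives a cover.

Run the assumed algorithm for every $s\le d$, and keep the smallest valid cover. For large $U$, this approximates set cover within $(1-c)\ln(3U)\le(1-c/2)\ln U$. Fact B.3 completes the proof.

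**A Common Instance for Parts 2 and 3.** We use the reduction of [PV88]. Given a graph on $[d]$, let $\mathcal D$ be uniform on the unit vectors $e_v$ together with the vectors $e_u+e_v$ for the edges $uv$. Let $f(x)=1$ exactly when $x$ has Hamming weight one. With $\epsilon=1/(2d^2)$, error at most $\epsilon$ means correctness on the whole support.

A proper 3-coloring gives a correct DNF with the three terms

$$T_i=\bigwedge_{v:\ \mathrm{color}(v)\ne i}\neg x_v .$$

Conversely, a conjunction that accepts $e_u$ and $e_v$, with $u\ne v$, also accepts $e_u+e_v$. A correct three-term DNF therefore gives a proper 3-coloring: color each vertex by a term that accepts it.

Fix a small constant $\alpha>0$ and let $r=\lfloor\alpha d\rfloor$. Let $\phi$ list all multilinear monomials of degree at most $r$. For large $d$,

$$d\le m\le2^{H(\alpha)d},$$

where $H$ is the binary entropy. Suppose that every 3-colorable graph gives a valid instance. A polynomial-time distiller would then decide 3-colorability in time $2^{O(H(\alpha)d)}$, with a hidden constant independent of $\alpha$. For small $\alpha$, this contradicts Fact B.4. It remains to check validity in each part.

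**Proof of Part 2.** Expand $T_i$ as a multilinear polynomial and drop the monomials of degree above $r$. The dropped monomials vanish on inputs of weight at most $r$. Thus $T_i$ is $(r-1,0)$-represented at every $e_v$. Finally, $t(m)=o(\log m)=o(d)$ is at most $r-1$ for large $d$.

**Proof of Part 3.** We may assume that $\eta(m)\le1/3$. We have $\log(1/\eta(m))=o(\log m)=o(d)$. By Fact B.5, each $T_i$ is within $\eta(m)$ everywhere of a polynomial of degree $o(d)$. For large $d$, this polynomial is a linear function of $\phi$. ∎

## F Extension to Noisy Probes

When the probe error is constant, quasi-polynomial time suffices, and it is necessary for exact-size recovery.

**Theorem F.1.** *There is a constant $C$ such that the following hold with $r=\lceil C\log^2(2m)\rceil$.*

1. *In time $(d+1)^{O(r)}\mathrm{poly}(m,b)$, one can list at most $(d+1)^r$ conjunctions, including every conjunction that fires at $a$ and is $(r,1/3)$-represented at $a$. Consequently, Theorem 4.2 holds for $(s,r,1/3,\beta)$-instances, with $m$ replaced by $m(d+1)^r$ in its running times.*
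2. *Under ETH, returning a three-term DNF of error $1/(2d^2)$ on $(3,d,1/3,0)$-instances requires time $m^{\Omega(\log m/(\log\log m)^2)}$, even when $d\le m$.*

**Proof of Part 1.** Choose $C$ so that the rank bound of Fact B.6 exceeds $m$. Replace step 2 of the algorithm in Appendix D.1 as follows.

While $\mathcal L$ shatters some $I\subseteq[j]$ of size $r$, choose $2^r$ members with distinct traces on $I$. Let $Z=\{a^F:F\subseteq I\}$. By (1), the values of the chosen conjunctions on $Z$ form the matrix of Fact B.6. Hence at least one of them has no probe with error at most $1/3$ on $Z$. Find such a member by linear programming and delete it.

Shattered sets are found by exhaustive search. By Fact B.7, each stage ends with at most $(d+1)^r$ members. The completeness argument is unchanged, because only coordinates in $[j]$ are flipped. Appendix D.2 then applies with the larger pool.

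**Proof of Part 2.** Use the coloring instance of Appendix E.2, with the monomials of degree at most $\lceil C'\sqrt d\rceil$ for a large constant $C'$. By Fact B.5, the terms have global probes with error $1/3$. Here $2^{\sqrt d}\le m\le2^{O(\sqrt d\log d)}$, so $d=\Omega(\log^2m/(\log\log m)^2)$. Fact B.4 gives the bound. ∎

## G Rule Ensembles and Boxes

### G.1 Weighted Ensembles

The next theorem covers random forests and boosted trees that classify with a margin and whose leaves are represented.

**Theorem G.1.** *Let $y=2f-1$. Suppose there are conjunctions $T_1,\dots,T_s$ and weights with $\sum_{j=0}^s|\alpha_j|\le1$ such that, on the support of $\mathcal D$,*

$$y(x)\Big(\alpha_0+\sum_{j=1}^s\alpha_j\big(2T_j(x)-1\big)\Big)\ge\gamma>0 .$$

*Suppose also that each $T_j$ is $(t_m,\eta_m)$-represented at every point of the support where it fires. Let $k=\lceil2\gamma^{-2}\ln(2/\epsilon)\rceil$. In time $\mathrm{poly}(d,m,b,1/\gamma,1/\epsilon,\log(1/\delta))$, one can find a majority vote of $k$ conjunctions and negated conjunctions that has error at most $\epsilon$ with probability at least $1-\delta$.*

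*Proof.* Draw $n=\lceil8(2dk+\ln(1/\delta))/\epsilon\rceil$ samples. Pool the lists of all the samples, and add the empty conjunction. Let $\mathcal B$ contain $\pm(2T-1)$ for each $T$ in the pool.

Each $T_j$ either lies in the pool or vanishes on the whole sample. On the sample, the ensemble is therefore a convex combination of members of $\mathcal B$. By averaging, under every weighting of the sample some $h\in\mathcal B$ has $\mathbb E[yh]\ge\gamma$.

We now boost with a fixed step size [FS97]. Start with $V=0$. In each of $k$ rounds, weight the sample by $e^{-\gamma yV}$ and add such an $h$ to $V$. Each round multiplies the sample mean of $e^{-\gamma yV}$ by at most

$$\cosh\gamma-\gamma\sinh\gamma\le1-\gamma^2/2,$$

as one sees by comparing power series. At the end, $yV\le0$ on at most an $e^{-k\gamma^2/2}\le\epsilon/2$ fraction of the sample. There are at most $(2\cdot3^d)^k\le e^{2dk}$ possible votes, so Lemma B.2 completes the proof. ∎

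### G.2 Ordered Features

Let $q=2^\kappa$ and $X=\{0,\dots,q-1\}^d$. A *box* is the indicator of a product of intervals. Distance in Definition 3.1 now counts the coordinates in which two points differ.

**Theorem G.2.** *Given $a\in X$, one can list in time $\mathrm{poly}(d,\kappa,m,b)$ fewer than $4m^2$ boxes, including every box that contains $a$ and is $(t_m,\eta_m)$-represented at $a$.*

*Proof.* Let $R$ be such a box, with upper corner $a+u$. For every $y\ge0$ with $a+y\in X$, we have $R(a+y)=\mathbf 1[y\le u]$, where inequalities are coordinatewise. We first list the possible vectors $u$.

**Prefixes.** Order the $d\kappa$ bits of a vector coordinate by coordinate, most significant bit first. Let $u^{(j)}$ keep the first $j$ bits of $u$ and set the others to zero. Define

$$Y_j=\{y\ge0:\ a+y\in X,\ y=y^{(j)}\}.$$

For $y\in Y_j$, we have $y\le u$ if and only if $y\le u^{(j)}$. Also, $Y_j$ is closed under the coordinatewise maximum $\vee$ and under setting coordinates to zero.

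**Test Sets.** Take $N=2m$ distinct candidates in $Y_j$. Any two or more of them can be split by a condition $\theta e_v\le u'$ with $\theta e_v\in Y_j$. To get one, pick a coordinate $v$ on which they disagree, and let $\theta$ be their largest value there.

The halving procedure of Lemma C.1 then orders the candidates. It separates the $i$-th candidate from all later ones by at most $t_m$ such conditions. Let $B_i$ be the set of vectors $\theta e_v$ whose conditions the $i$-th candidate satisfies, and let $A_i$ be the set whose conditions it fails. The indicator that a vector $u'$ has the same pattern is

$$\sum_{E\subseteq A_i}(-1)^{|E|}\,\mathbf 1\Big[\bigvee(B_i\cup E)\le u'\Big],$$

where the maximum of the empty set is zero. Each point $a+\bigvee(B_i\cup E)$ lies in $a+Y_j$ and is within distance $t_m$ of $a$. By Lemma C.2, for some candidate $u'$ the function $a+y\mapsto\mathbf 1[y\le u']$ does not fit on these points.

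**The List.** Run the algorithm of Appendix D.1 over the $d\kappa$ bits, using these test sets and discarding extensions outside $Y_j$. The probe of $R$ protects $u^{(j)}$ at stage $j$. We obtain fewer than $2m$ candidates for the upper corner. By symmetry, we obtain fewer than $2m$ candidates for the lower corner. Output the boxes given by all pairs. ∎

There are fewer than $4^{d\kappa}$ nonempty boxes. The proofs of Theorems 4.2(1) and G.1 therefore carry over to unions and ensembles of boxes, with $d\kappa$ in place of $d$ in the sample sizes.

## References

- [ABF+08] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, T. Pitassi. The complexity of properly learning simple concept classes. *JCSS*, 2008.
- [ADT95] R. Andrews, J. Diederich, A. Tickle. Survey and critique of techniques for extracting rules from trained artificial neural networks. *Knowledge-Based Systems*, 1995.
- [AFK13] P. Awasthi, V. Feldman, V. Kanade. Learning using local membership queries. *COLT*, 2013.
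- [BCN06] C. Buciluǎ, R. Caruana, A. Niculescu-Mizil. Model compression. *KDD*, 2006.
- [BCWZ99] H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
- [Boi24] E. Boix-Adserà. Towards a theory of model distillation. arXiv:2403.09053, 2024.
- [Dan26] A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
- [DS14] I. Dinur, D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.
- [DV21] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.
- [Fel09] V. Feldman. Hardness of approximate two-level logic minimization and PAC learning with membership queries. *JCSS*, 2009.
- [FS97] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- [GGM86] O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. *JACM*, 1986.
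- [GL89] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.
- [Gol00] O. Goldreich. Candidate one-way functions based on expander graphs. *ECCC*, 2000.
- [HVD15] G. Hinton, O. Vinyals, J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
- [IPZ01] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- [JLS21] A. Jain, H. Lin, A. Sahai. Indistinguishability obfuscation from well-founded assumptions. *STOC*, 2021.
- [KC00] V. Kabanets, J.-Y. Cai. Circuit minimization problem. *STOC*, 2000.
- [KLRS96] E. Kushilevitz, N. Linial, Y. Rabinovich, M. Saks. Witness sets for families of binary vectors. *JCTA*, 1996.
- [KM93] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*, 1993.
- [KS10] A. Klivans, A. Sherstov. Lower bounds for agnostic learning via approximate rank. *Computational Complexity*, 2010.
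- [KS25] J. Kim, T. Suzuki. Transformers provably solve parity efficiently with chain of thought. *ICLR*, 2025.
- [LW26] T. Le, M. Weber. Towards distillation guarantees under algorithmic alignment for combinatorial optimization. arXiv:2605.20074, 2026.
- [PV88] L. Pitt, L. Valiant. Computational limitations on learning from examples. *JACM*, 1988.
- [Raz03] A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 2003.
- [RR97] A. Razborov, S. Rudich. Natural proofs. *JCSS*, 1997.
- [WLS23] N. Wies, Y. Levine, A. Shashua. Sub-task decomposition enables learning in sequence to sequence tasks. *ICLR*, 2023.
- [WY16] A. Wigderson, A. Yehudayoff. Population recovery and partial identification. *Machine Learning*, 2016.
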